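# Matching linear-exponential bounds for the LQR gradient flow, independent of the initial cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how long gradient flow takes to solve the continuous-time linear quadratic regulator (LQR) policy optimization problem. De Oliveira, Cui and Sontag pointed out that this cost has neither a global Polyak-Łojasiewicz inequality (PŁI) nor a bounded gradient, which left it without a tight global convergence estimate. We give such an estimate in terms of the initial distance $d_0$ to the optimal gain. For every stabilizable system, the flow reaches accuracy $\epsilon$ in time $O(d_0+\log(1/\epsilon))$, however large the initial cost is. A matching lower bound holds whenever the initial cost is at most a small multiple of $d_0^2$. For generic systems, including all controllable single-input systems, the lower bound holds from every stabilizing gain, and the integrated optimality gap is asymptotically $d_0^2/2$. An example shows that some restriction on the lower bound is necessary.

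## I. Introduction

Policy optimization for the LQR is a standard test case for gradient methods in control. Its analysis usually rests on a PŁI [2], which bounds the gradient below in terms of the optimality gap. In discrete time the inequality is global and gives a single exponential rate for all initializations [3].

In continuous time, the cost $J$ satisfies a PŁI on each sublevel set [4], [5], with a constant that can also be expressed through the size of the gain [5]. The strongest global estimate we know of is the saturated inequality of Cui, Jiang and Sontag [6], discussed further in [7], [8]. Together with the local PŁI, it bounds the time to reach accuracy $\epsilon$ from a gain $K_0$ by $O(J(K_0)+\log(1/\epsilon))$.

The main conclusion of de Oliveira, Cui and Sontag [1] is that $J$ satisfies no global PŁI for any controllable system. They also give a criterion for "linear-exponential" convergence, but it requires a bounded gradient, so the LQR cost falls in a gap between the two theories. These results do not say which solutions are slow or how long a given solution takes.

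In this work we answer both questions for generic systems, by enclosing every solution between two linear-exponential profiles that depend only on $\|K_0-K^*\|$. The upper bound holds for all stabilizable systems. It improves the bound above because $\|K_0-K^*\|=O(J(K_0))$, while $J(K_0)/\|K_0-K^*\|$ can be arbitrarily large, both near the stability boundary and at high gain. The lower bounds strengthen the conclusion of [1].

Our general argument adapts the characteristic exponents and control functions of Kurdyka, Mostowski and Parusiński [9], which Grandjean [10] used at infinity. Those papers concern limit directions of trajectories. Here we need time estimates that are uniform over a noncompact set of initializations, and we need to identify the exponents of the LQR cost.

Section II treats semialgebraic costs. Section III applies the results to the LQR, states the main theorem (Theorem 3), and examines the double integrator. Section IV lists open questions. The proofs are collected in the appendix.

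## II. Theoretical setup

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the cost function, but never on the initialization or on time.

### A. Gradient flows and the linear-exponential profile

Let $\mathcal X$ be an unbounded open subset of a Euclidean space, let $f:\mathcal X\to\mathbb R$, and consider
$$\dot x=-\nabla f(x),\qquad x(0)=x_0 .\tag{1}$$

**Assumption 1.** The function $f$ is real analytic and semialgebraic, with compact sublevel sets. Its only critical point is the origin, where $f(0)=0$ and $\nabla^2f(0)\succ0$. Furthermore,
$$\sigma:=\liminf_{x\in\mathcal X,\ \|x\|\to\infty}\frac{f(x)}{\|x\|}\in(0,\infty).$$

This assumption is in force for the whole section. It implies that $f>0$ off the origin and that solutions of (1) exist for all $t\ge0$. It allows $f$ to blow up at the boundary of $\mathcal X$ and to grow superlinearly in some directions.

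**Definition 1 (linear-exponential profile).** Let $\beta(s,t)$ be the solution at time $t$ of $\dot p=-\min\{p,1\}$, $p(0)=s$. Thus $\beta(s,t)=se^{-t}$ for $0\le s\le1$, while for $s>1$
$$\beta(s,t)=\begin{cases}s-t,& t\le s-1,\\ e^{-(t-s+1)},& t>s-1.\end{cases}$$

### B. Valleys of a cost function

For $x\neq0$ define
$$a(x)=\frac{\|x\|\,\|\nabla f(x)\|}{f(x)},\qquad b(x)=\frac{\langle x,\nabla f(x)\rangle}{f(x)},$$
so that $|b|\le a$. Where $a$ is large, a small relative displacement changes the cost substantially. The flow can therefore travel far only where $a$ is moderate.

**Definition 2 (valley).** An *escape curve* is a semialgebraic map $\gamma:(r_0,\infty)\to\mathcal X$ with $f(\gamma(r))\to\infty$ as $r\to\infty$. It is a *valley* if $a(\gamma(r))$ stays bounded as $r\to\infty$.

The next lemma is the counterpart in our setting of [9, Prop. 4.2].

**Lemma 1.** Along a valley, $\|\gamma\|\to\infty$. There is a rational $q\ge1$, called the *order* of the valley, such that $b(\gamma)\to q$ and $f(\gamma)/\|\gamma\|^q$ has a finite positive limit. The set $\Omega$ of all orders is finite.

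We call a valley of order $q$ *radial* if also $a(\gamma)\to q$. This means that $\nabla f(\gamma)$ becomes aligned with $\gamma$.

### C. Convergence guarantees

Write $\mathcal I(x_0)=\int_0^\infty f(x(t))\,dt$ for the integrated optimality gap. The upper bounds need no information about the valleys.

**Theorem 1.** There are $c,C>0$ such that, for all $x_0\in\mathcal X$ and $t>0$,
$$\|x(t)\|\le C\beta(\|x_0\|,ct),\qquad f(x(t))\le \frac{C\|x_0\|^2}{t}.\tag{2}$$
For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all $x_0$ and $t$,
$$\|x(t)\|\le\max\{(1+\eta)\|x_0\|-(1-\eta)\sigma t,\ C_\eta\},\tag{3}$$
$$\mathcal I(x_0)\le\tfrac{1+\eta}{2}\|x_0\|^2+C_\eta .\tag{4}$$
The slope $\sigma$ in (3) cannot be replaced by a larger number. Moreover, no class-$\mathcal K_\infty$ function $\alpha$ satisfies $\|\nabla f\|\ge\alpha(f)$ on $\mathcal X$.

A solution could be much faster than (2) if it followed a radial valley of order greater than one. Excluding such valleys gives the converse estimate.

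**Theorem 2.** Consider the bound
$$\|x(t)\|\ge c\,\beta(\|x_0\|,Ct)\qquad\text{for all }t\ge0.\tag{5}$$

(a) If no radial valley has order in $(1,2)$, there are $c,C>0$ such that (5) holds whenever $f(x_0)\le c\|x_0\|^2$.

(b) If every valley has order one, there are $c,C>0$ such that (5) holds for every $x_0\in\mathcal X$. In this case $\mathcal I(x_0)/\|x_0\|^2\to1/2$ uniformly as $\|x_0\|\to\infty$.

## III. Applications to LQR policy optimization

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ form a stabilizable pair with $B\ne0$, and let $Q,R\succ0$. Let $\mathcal G$ be the set of gains $K$ for which $F=A-BK$ is Hurwitz. For $K\in\mathcal G$ put $Q_K=Q+K^\top RK$, and define $P,Y\succ0$ by
$$F^\top P+PF+Q_K=0,\qquad FY+YF^\top+I=0.\tag{6}$$
As in [1], the cost and its gradient are
$$J(K)=\operatorname{tr}P=\operatorname{tr}(Q_KY),\qquad \nabla J(K)=2(RK-B^\top P)Y.\tag{7}$$
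Let $P^*$ be the stabilizing solution of the Riccati equation, $K^*=R^{-1}B^\top P^*$, and $J^*=J(K^*)$.

**Lemma 2.** The function $f(x)=J(K^*+x)-J^*$ satisfies Assumption 1. Furthermore, $\lambda K^*\in\mathcal G$ and $J(\lambda K^*)\le\lambda J^*$ for all $\lambda\ge1$.

### A. The valleys of the LQR cost

The first restriction on valleys holds for every system.

**Proposition 1.** The LQR cost has no radial valley of order in $(1,2)$.

To exclude all valleys of order greater than one, we use a rank condition.

**Definition 3.** The pair $(A,B)$ is *evenly controllable* if
$$\operatorname{rank}[B,\ AB,\ \dots,\ A^{k-1}B]=\min\{km,n\}\qquad\text{for all }k\ge1.$$

This is the generic class in Brunovský's classification [11], in which the controllability indices differ by at most one. It contains every pair outside a proper algebraic subset, every controllable single-input pair, and every pair with $\operatorname{rank}B=n$.

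**Proposition 2.** If $(A,B)$ is evenly controllable, then for all $K\in\mathcal G$
$$\|\nabla J(K)\|\ \ge\ c\left(\frac{J(K)}{1+\|K\|}\right)^{\frac{2n}{2n-1}}-\frac{J(K)}{1+\|K\|}.\tag{8}$$
In particular, every valley has order one.

Inequality (8) is uniform over gains that are large, close to instability, or both.

### B. Closing the gap

We can now state the main result.

**Theorem 3.** Let $K(t)$ solve $\dot K=-\nabla J(K)$ with $K(0)=K_0\in\mathcal G$, and let $d_0=\|K_0-K^*\|$. There are $c,C>0$, depending only on $(A,B,Q,R)$, for which the following hold.

1. For every $K_0\in\mathcal G$ and $t>0$,
$$\|K(t)-K^*\|\le C\beta(d_0,ct),\qquad J(K(t))-J^*\le \frac{Cd_0^2}{t}.$$
2. If $J(K_0)-J^*\le c\,d_0^2$, then for all $t\ge0$
$$\|K(t)-K^*\|\ge c\,\beta(d_0,Ct).\tag{9}$$
3. If $(A,B)$ is evenly controllable, then (9) holds for every $K_0\in\mathcal G$. Moreover, uniformly as $d_0\to\infty$,
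$$\int_0^\infty\big(J(K(t))-J^*\big)\,dt=\Big(\frac12+o(1)\Big)d_0^2 .\tag{10}$$

In cases 2 and 3, for $d_0\ge1$ and $\epsilon$ below a fixed threshold, the time needed to get within $\epsilon$ of $K^*$ is therefore
$$\Theta\big(d_0+\log(1/\epsilon)\big).$$
The leading constant in (10) does not depend on the system or on the weights.

By Lemma 2, case 2 includes $K_0=\lambda K^*$ for all large $\lambda$. A global PŁI would bring these solutions to a fixed neighborhood of $K^*$ in time $O(\log\lambda)$. Hence Theorem 3 contains [1, Corollary 1] and extends it to stabilizable pairs.

### C. Convergence analysis of the double integrator

Take $Q=I$, $R=I$ and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad K=\begin{bmatrix}k_1&k_2\\u&-v\end{bmatrix}.\tag{11}$$
The second input is idle, so this pair is controllable but not evenly controllable. The gain is stabilizing exactly when $k_1,k_2>0$. Solving (6) gives $Y_{12}=-1/2$,
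$$Y_{11}=\frac12\Big(\frac1{k_1k_2}+\frac1{k_2}+\frac{k_2}{k_1}\Big),\qquad Y_{22}=\frac{1+k_1}{2k_2},$$
and
$$J=uv+(1+u^2)Y_{11}+(1+v^2)Y_{22}+\frac{k_1}{2k_2}+\frac{k_1^2+k_2^2}{2k_2}.\tag{12}$$

Setting $u=v=0$ gives the single-input double integrator, with $K^*=[1,\ \sqrt3]$. For $K_0=K^*+[\lambda^2,\ 2\lambda]$ we have $J(K_0)\sim\lambda^3/4$. The saturated PŁI bounds the time to a fixed accuracy by $O(\lambda^3)$, whereas Theorem 3 shows that it is $\Theta(\lambda^2)$.

This family also explains why we do not argue through a bounded gradient. For $\lambda\ge1$ its stability margin exceeds $1/2$ and $B(K_0-K^*)$ is diagonalizable, yet $\partial J/\partial k_2\sim-\lambda^2/8$. So Lemmas 8 and 10 of [1], which assert a bounded gradient along high gain curves and under a uniform stability margin, do not hold as stated. Corollary 1 of [1] is deduced there from Lemma 8. It remains true, and Theorem 3 proves it independently.

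With the idle input present, some solutions are faster than (9) allows.

**Proposition 3.** For the system (11) and every large $\rho$, there is $K_0\in\mathcal G$ with $d_0\sim\rho$ and $J(K_0)=O(\rho^2)$ such that $\|K(\log\rho)-K^*\|=O(\rho^{4/5})$.

Thus the small constant in case 2 of Theorem 3 cannot be replaced by an arbitrary one, and controllability alone is not enough in case 3.

## IV. Conclusions and future works

For generic systems, the distance to the optimal gain determines the convergence profile of every solution of the LQR gradient flow, up to constant rescalings of amplitude and time. For arbitrary stabilizable systems the upper bound persists, and the lower bound holds up to a cost threshold of the optimal order $d_0^2$.

We do not know whether (9) holds from every initial gain for all controllable pairs in which $B$ has full column rank. We also do not claim that the exponent in (8) is optimal. Finally, the constants in Theorem 3 come from semialgebraic arguments, and explicit values would be useful.

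## Appendix

### A. Proofs of results from Section II

We use three standard facts of semialgebraic geometry [12], [13].

- **(F1)** Sets defined by first-order formulas in semialgebraic data are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(F3)** A semialgebraic map $g:(r_0,\infty)\to\mathbb R^d$ that is not eventually zero has a Puiseux expansion at infinity. In particular, $g(r)=r^p(w+o(1))$ and $rg'(r)=r^p(pw+o(1))$ for some $p\in\mathbb Q$ and $w\ne0$.

Along a nonzero solution of (1),
$$\frac{d}{dt}\|x\|^2=-2bf,\qquad \dot f=-\frac{a^2f^2}{\|x\|^2}.\tag{13}$$
Since $\dot f=-\|\dot x\|^2$, the Cauchy-Schwarz inequality gives
$$\|x(t)-x(t_0)\|^2\le(t-t_0)\,f(x(t_0))\qquad(t\ge t_0).\tag{14}$$

On a sublevel set $\{f\le r\}$, the ratios $f/\|x\|^2$ and $\|\nabla f\|/\|x\|$ are bounded above and away from zero. This follows from Taylor's formula near the origin and from compactness elsewhere. Solutions starting in this set therefore satisfy
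$$\|x(t)\|\le C_re^{-c_rt}\|x_0\|,\qquad \mathcal I(x_0)\le C_r\|x_0\|^2.\tag{15}$$

*Proof of Lemma 1.* Let $p$ and $p'>0$ be the exponents given by (F3) for $\gamma$ and $f\circ\gamma$. Since $r\gamma'=p\gamma+o(\|\gamma\|)$,
$$p'+o(1)=\frac{\langle\nabla f(\gamma),r\gamma'\rangle}{f(\gamma)}=p\,b(\gamma)+o(a(\gamma)).$$
As $a(\gamma)$ is bounded, $p\neq0$ and $b(\gamma)\to q:=p'/p$. If $p$ were negative, then $\gamma\to0$ and $f(\gamma)\to0$. So $p>0$, $\|\gamma\|\to\infty$, and $f(\gamma)/\|\gamma\|^q$ has a finite positive limit. From $\sigma>0$ we get $q\ge1$.

By (F2), a real number $q$ belongs to $\Omega$ exactly when
$$\exists L\ \ \forall r>0\ \ \exists x:\quad f(x)\ge r,\quad a(x)\le L,\quad |b(x)-q|\le1/r .$$
Hence $\Omega$ is semialgebraic. It consists of rationals, so it is finite by (F1). ∎

Both theorems use the following consequence of (F1)–(F3).

**Lemma 3.** Let $\mathcal S\subset\mathcal X\setminus\{0\}$ and $h:\mathcal S\to(0,\infty)$ be semialgebraic, with $h$ bounded on each set $\mathcal S\cap\{f\le r\}$. Suppose there is no valley in $\mathcal S$ along which $h\to\infty$. Then there are a rational $\theta>0$ and $r_0\ge1$ such that $a\ge h^\theta$ on $\mathcal S\cap\{h\ge r_0\}$.

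*Proof.* If $h$ is bounded, take $r_0>\sup h$. Otherwise, (F1) shows that $\{h=r\}$ is nonempty for all large $r$. Let $\psi(r)$ be the infimum of $a$ on this set. By (F2), choose a semialgebraic $\gamma(r)$ in it with $a(\gamma(r))\le\psi(r)+1$. This is an escape curve, and by hypothesis it is not a valley. By (F3), $a(\gamma(r))\ge cr^p$ for some $p>0$ and all large $r$. Any rational $\theta\in(0,p)$ then works. ∎

*Proof of Theorem 1.* Fix $\delta\in(0,1)$. By Lemma 1, the set $\{b<1-\delta\}$ contains no valley. Lemma 3 with $h=f$ gives $\theta>0$ and $r\ge1$ such that each point with $f\ge r$ satisfies $b\ge1-\delta$ or $a\ge f^\theta$. In the second case $a\ge1$, and so $b\ge-a\ge1-2a\ge1-2a^2f^{-\theta}$. Therefore
$$b+2a^2f^{-\theta}\ge1-\delta\qquad\text{on }\{f\ge r\}.\tag{16}$$

Define $V_\pm=\|x\|^2\exp(\pm\frac4\theta f^{-\theta})$. By (13),
$$\dot V_\pm=-2f\,\big(b\mp2a^2f^{-\theta}\big)\exp\big(\pm\tfrac4\theta f^{-\theta}\big).\tag{17}$$
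Increase $r$ so that $\exp(-\frac4\theta f^{-\theta})\ge1-\delta$ and $f\ge(1-\delta)\sigma\|x\|$ on $\{f\ge r\}$. On this set, (16) and (17) give
$$\dot V_-\le-2(1-\delta)^2f\le-2(1-\delta)^3\sigma\sqrt{V_-}.$$
Let $t_1\ge0$ be the first time at which $f\le r$. Integrating, we obtain
$$\sqrt{1-\delta}\,\|x(t)\|\le\|x_0\|-(1-\delta)^3\sigma t\quad(t\le t_1),\qquad \int_0^{t_1}f\,dt\le\frac{\|x_0\|^2}{2(1-\delta)^2}.\tag{18}$$
In particular $t_1$ is finite. After $t_1$ the solution stays in the compact set $\{f\le r\}$, where (15) applies. Taking $\delta$ small proves (3) and (4).

Now take $\delta=1/2$ and write $s=\|x_0\|$. Then (18) gives $t_1\le8s/\sigma$ and $\|x(t)\|\le\sqrt2\,s$ on $[0,t_1]$. Together with (15), this yields $tf(x(t))\le\mathcal I(x_0)\le Cs^2$ and
$$\|x(t)\|\le Cs\min\{1,e^{C_1s-c_1t}\}$$
for some constants $c_1,C_1>0$.

Notice that $\beta(s,t)\ge\max\{s-t,\,se^{-t}\}$, and let $c=\min\{c_1/2,\ c_1/(4C_1)\}$. For $t\le2C_1s/c_1$ we have $\beta(s,ct)\ge s/2$. For larger $t$ we have $se^{C_1s-c_1t}\le se^{-ct}\le\beta(s,ct)$. This proves (2).

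Finally, choose initial points with $s\to\infty$ and $f(x_0)/s\to\sigma$. By (14), their solutions need time at least $(1-o(1))s/\sigma$ to reach any fixed ball. So the slope in (3) is optimal. A class-$\mathcal K_\infty$ lower bound $\alpha$ would bring these solutions to $\{f\le1\}$ within time $\int_1^{f(x_0)}\alpha(z)^{-2}dz=o(s)$, which is a contradiction. ∎

*Proof of Theorem 2.* We first show that $\|x\|$ changes by at most a bounded factor before the cost becomes comparable to $\|x\|$. We then apply (14).

*Step 1: a bounded control function.* For $L\ge1$, set
$$\mathcal E=\{1,2\}\cup(\Omega\cap(1,2)),\qquad \mathcal U_L=\{f\ge L,\ \ L\|x\|\le f\le\|x\|^2/L\}$$
in case (a), and
$$\mathcal E=\{1\},\qquad \mathcal U_L=\{f\ge L,\ \ L\|x\|\le f\}$$
in case (b). Let $\phi_q=f/\|x\|^q$ and $h=\min_{q\in\mathcal E}(\phi_q+1/\phi_q)$.

Every valley in $\mathcal U_1$ has its order in $\mathcal E$, so $h$ is bounded along it. Also, $h$ is bounded on each compact set $\{1\le f\le r\}$. Lemma 3 thus gives a rational $\theta>0$ and $r_0$ such that
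$$a\ge h^\theta\qquad\text{on }\mathcal U_1\cap\{h\ge r_0\}.\tag{19}$$

Define $\Psi=\sum_{q\in\mathcal E}\phi_q^\theta/(1+\phi_q^\theta)$, which takes values in $[0,|\mathcal E|]$. By (13),
$$\dot\Psi=-\frac{f}{\|x\|^2}\,D,\qquad D=\theta\sum_{q\in\mathcal E}w_q\,(a^2-qb),\qquad w_q=\frac{\phi_q^\theta}{(1+\phi_q^\theta)^2}.$$
Since $w_q\ge\frac14\min\{\phi_q,1/\phi_q\}^\theta$, we have $\sum_qw_q\ge h^{-\theta}/4$.

We claim that $D\ge a/L$ on $\mathcal U_L$ for some $L\ge1$. If not, (F2) gives an escape curve $\gamma(L)\in\mathcal U_L$ along which $D/a<1/L$. There are two cases.

- If $\gamma$ is not a valley, then $a\to\infty$ by (F3). Eventually $a^2-qb\ge a^2/2$ for all $q\in\mathcal E$, so $D/a\ge\theta ah^{-\theta}/8$. By (19), $ah^{-\theta}\ge\min\{1,ar_0^{-\theta}\}$, so $D/a$ stays bounded away from zero.
- If $\gamma$ is a valley of order $q_0$, then $q_0>1$ because $\phi_1\to\infty$. This is impossible in case (b). In case (a), $\phi_2\to0$ gives $q_0<2$, so $q_0\in\mathcal E$ and the valley is not radial. The limit of $a$, which exists by (F3), therefore exceeds $q_0$. Hence $a^2-q_0b$ and $w_{q_0}$ have positive limits, while $w_q\to0$ for $q\ne q_0$. So $D/a$ has a positive limit.

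Both cases contradict $D/a<1/L$, which proves the claim. Fix such an $L$. On $\mathcal U_L$,
$$\Big|\frac d{dt}\log\|x\|\Big|=\frac{|b|f}{\|x\|^2}\le-L\dot\Psi .$$
A solution that starts in $\mathcal U_L$ therefore satisfies $\|x(t)\|\ge\|x_0\|/H$ for as long as it remains there, where $H=e^{L|\mathcal E|}$.

*Step 2: the linear phase.* Let $s=\|x_0\|\ge2H$. In case (a), assume also that $f(x_0)\le s^2/(2LH^2)$. Let $t_0$ be the first time at which $f\le L\|x\|$. It is finite because $x(t)\to0$.

If $t_0>0$, then $x_0\in\mathcal U_L$. While the solution remains in $\mathcal U_L$, we have $f\ge L\|x\|\ge2L$, and in case (a) also $f\le f(x_0)\le\|x\|^2/(2L)$. It therefore cannot leave $\mathcal U_L$ before $t_0$.

In all cases, $\|x(t)\|\ge s/H$ on $[0,t_0]$. Put $s'=\|x(t_0)\|$. By (14), $\|x(t)\|\ge s'/2$ for $t_0\le t\le t_0+s'/(4L)$. Consequently
$$\|x(t)\|\ge\frac{s}{2H}\qquad\text{for }0\le t\le\frac{s}{4LH}.\tag{20}$$

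*Step 3: the exponential phase.* On a small ball around the origin, $\|\nabla f\|\le C_2\|x\|$. Hence every solution satisfies
$$\|x(t)\|\ge c\min\{s,1\}\,e^{-C_2t}.\tag{21}$$
If $s\le2H$, then $\beta(s,t)\le se^{-t/(2H)}$, and (21) gives (5).

Suppose $s>2H$. For $t\le s/(4LH)$, (5) follows from (20) and $\beta\le s$. For larger $t$,
$$\beta(s,Ct)\le e^{s-Ct}\le e^{-(C-4LH)t},$$
so (21) gives (5) once $C\ge C_2+4LH$.

*Step 4: the integrated gap in case (b).* Fix $\delta>0$. The set $\{b>1+\delta\}$ contains no valley. By Lemma 3, with new $\theta$ and $r$, each point with $f\ge r$ satisfies $b\le1+\delta$ or $b\le a\le a^2f^{-\theta}$. In either case $b-2a^2f^{-\theta}\le1+\delta$.

After increasing $r$, (17) gives $\dot V_+\ge-2(1+\delta)^2f$ on $\{f\ge r\}$. For large $\|x_0\|$ we have $f(x_0)>r$, and we integrate up to the time $t_1$ at which $f=r$:
$$2(1+\delta)^2\,\mathcal I(x_0)\ge V_+(x_0)-V_+(x(t_1))\ge\|x_0\|^2-C_\delta .$$
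Together with (4), this proves the limit. ∎

### B. Proofs of results from Section III

Since $Q,R\succ0$, (7) and the Cauchy-Schwarz inequality imply
$$\|P\|+\|Y\|+\|KY\|+\|KYK^\top\|\le CJ .\tag{22}$$

*Proof of Lemma 2.* Most of these properties are known [5], [6], and we recall the short arguments. The set $\mathcal G$ is open and semialgebraic, and $J$ is rational on it.

If $y$ is a unit eigenvector of $Y$ with eigenvalue $\lambda$, then (6) gives $2\lambda\,y^\top Fy=-1$. So $Y\succeq I/(2\|F\|)$, and
$$J\ge\frac{\operatorname{tr}Q_K}{2\|F\|}\ge c(1+\|K\|).$$
Thus sublevel sets are bounded and $\sigma>0$. By (22), at any limit point of a sublevel set the second equation in (6) has a solution $Y\succeq0$. This forces $F$ to be Hurwitz, so sublevel sets are compact.

At a critical point $K=R^{-1}B^\top P$, so $P$ is the stabilizing Riccati solution and $K=K^*$. The standard identity
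$$J(K)-J^*=\operatorname{tr}\big((K-K^*)^\top R(K-K^*)Y\big)$$
shows that the Hessian at $K^*$ is positive definite.

For $K=\lambda K^*$ with $\lambda\ge1$, the Riccati equation gives
$$F^\top(\lambda P^*)+(\lambda P^*)F=-\lambda Q-\lambda(2\lambda-1)K^{*\top}RK^*\preceq-Q_K .$$
Hence $K\in\mathcal G$ and $P\preceq\lambda P^*$. Since $B\ne0$ and $P^*\succ0$, we have $K^*\neq0$. So $\mathcal G$ is unbounded and $\sigma<\infty$. ∎

*Proof of Proposition 1.* Put $E=RK-B^\top P$, so that $\nabla J=2EY$. The first equation in (6) can be rewritten as
$$E^\top K+K^\top E=K^\top RK-A^\top P-PA-Q.$$
Let $y_1,\dots,y_n$ be orthonormal eigenvectors of $Y$, with eigenvalues $\lambda_i$. Since $\nabla J\,y_i=2\lambda_iEy_i$,
$$\langle\nabla J\,y_i,Ky_i\rangle=\lambda_i\big(y_i^\top K^\top RKy_i+O(J)\big).\tag{23}$$

Consider a radial valley of order $q<2$. Along it $J=o(\|K\|^2)$. Also $a^2-2qb+q^2\to0$, which means that
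$$\nabla J=\frac{J}{\|K\|}\Big(q\frac{K}{\|K\|}+o(1)\Big).$$
The shifts by $K^*$ and $J^*$ are absorbed in the error term.

Pass to a sequence along which $\|Ky_i\|^2/\|K\|^2\to\omega_i$ for each $i$, so that $\sum_i\omega_i=1$. The left side of (23) is $(q\omega_i+o(1))J$. If $\omega_i>0$, the term $O(J)$ is negligible compared with $y_i^\top K^\top RKy_i$, and therefore
$$\lambda_i\,y_i^\top K^\top RKy_i=(q\omega_i+o(1))J .$$
Summing over these indices gives $(q+o(1))J\le\operatorname{tr}(K^\top RKY)\le J$. Hence $q\le1$. ∎

*Proof of Proposition 2.* Let $\rho=1+\|K\|$, $S=Q_K^{1/2}$ and $N=PYS$. We prove the two estimates
$$J^{2n}\le C\rho\,\|N\|^{2n-1},\qquad \|N\|\le C\big(J+\rho\|\nabla J\|\big).\tag{24}$$
Combining them and dividing by $\rho^{2n}$ gives
$$(J/\rho)^{2n}\le C\big(J/\rho+\|\nabla J\|\big)^{2n-1},$$
which is (8). Along a valley $\|\nabla J\|=O(J/\rho)$, so $J/\rho$ is bounded and the order is one.

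*Step 1: the first estimate.* Since $\|Fz\|\le C\|Sz\|$ for all $z$, we have $\|FS^{-1}\|\le C$. Define
$$\Lambda=PYF^\top=N(FS^{-1})^\top,\qquad \tilde\Lambda=N^{-1}\Lambda N=(FS^{-1})^\top N,\qquad X=SYS .$$
Then $\|\Lambda\|,\|\tilde\Lambda\|\le C\|N\|$ and $XN^{-1}P=S$. From (6),
$$\Lambda^\top P^{-1}+P^{-1}\Lambda=-I,\qquad \tilde\Lambda X^{-1}+X^{-1}\tilde\Lambda^\top=-I,\qquad \operatorname{tr}\Lambda=-J/2.\tag{25}$$

Let $\chi(z)=\sum_k\chi_kz^k$ be the common monic characteristic polynomial of $\Lambda$ and $\tilde\Lambda$. Its coefficients satisfy $|\chi_k|\le C\|N\|^{n-k}$. We use the classical Cayley-Hamilton method for Sylvester equations [14]. The first equation in (25) telescopes to
$$P^{-1}(-\Lambda)^k-(\Lambda^\top)^kP^{-1}=\sum_{j=0}^{k-1}(\Lambda^\top)^j(-\Lambda)^{k-1-j}.$$
Multiply by $\chi_k$, sum over $k$, and use $\chi(\Lambda^\top)=0$. This gives $\chi(-\Lambda)=PT_1$ with $\|T_1\|\le C\|N\|^{n-1}$.

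The same argument for $(\tilde\Lambda^\top,X)$, followed by transposition, gives $\chi(-\tilde\Lambda)=T_2X$ with $\|T_2\|\le C\|N\|^{n-1}$. Therefore
$$\chi(-\Lambda)^2=N\chi(-\tilde\Lambda)N^{-1}\chi(-\Lambda)=NT_2(XN^{-1}P)T_1=NT_2ST_1 .$$
As $\|S\|\le C\rho$, this matrix has norm at most $C\rho\|N\|^{2n-1}$.

On the other hand, (25) shows that $\Lambda$ is Hurwitz and that one of its eigenvalues $\mu_1,\dots,\mu_n$, say $\mu_1$, has real part at most $-J/(2n)$. So
$$|\chi(-\mu_1)|=\prod_j|\mu_1+\mu_j|\ge\big(J/(2n)\big)^n .$$
Since $\chi(-\mu_1)^2$ is an eigenvalue of $\chi(-\Lambda)^2$, the first estimate in (24) follows.

*Step 2: the second estimate.* Put $M=PY$, $Z=PYK^\top$ and $G=\nabla J/2$. Equations (6) give $F^\top M-MF^\top=P-Q_KY$. Combining this with (7), we obtain
$$\begin{aligned}B^\top M&=RKY-G,\\ B^\top Z&=RKYK^\top-GK^\top,\\ A^\top M-MA^\top+ZB^\top&=P-QY-K^\top G.\end{aligned}$$
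By (22), the right sides have norm at most $C(J+\rho\|\nabla J\|)$. Also, $NN^\top=MQM^\top+ZRZ^\top$, so $\|N\|\le C(\|M\|+\|Z\|)$.

The left sides define a linear map of $(M,Z)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ that depends only on $(A,B)$. It suffices to show that this map is injective. This is an infinitesimal form of the fact that the generic Brunovský class is open, and we verify it directly.

Let $(U^\top,W^\top)$ lie in the kernel, so that
$$UB=0,\qquad WB=0,\qquad UA=AU-BW .$$
Set $W_j=WA^jB$ for $j\ge1$ and $W_j=0$ for $j\le0$. By induction on $k$,
$$UA^kB=-\sum_{i\ge0}A^iB\,W_{k-1-i}.\tag{26}$$

Let $\ell=\lfloor n/m\rfloor$. By Definition 3, $[B,\dots,A^{\ell-1}B]$ is injective (or empty, if $\ell=0$) and $[B,\dots,A^\ell B]$ is surjective. We can thus write $A^{\ell+1}B=\sum_{k=0}^\ell A^kB\,\Gamma_k$ for some matrices $\Gamma_k$.

Apply $U$ to this relation and use (26). Only the blocks $A^iB$ with $i\le\ell-1$ occur, so their coefficients must agree:
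$$W_j=\sum_{k=0}^{\ell}W_{j+k-\ell-1}\,\Gamma_k,\qquad j=1,\dots,\ell .$$
Every index on the right is smaller than $j$, so $W_1=\dots=W_\ell=0$ by induction. Together with $WB=0$, surjectivity gives $W=0$. Then (26) and surjectivity give $U=0$. ∎

*Proof of Theorem 3.* By Lemma 2, the results of Section II apply to $f(x)=J(K^*+x)-J^*$. Case 1 is (2). Case 2 follows from Proposition 1 and Theorem 2(a). Case 3 follows from Proposition 2 and Theorem 2(b). ∎

*Proof of Proposition 3.* Let $t_1=\log\rho$ and $\lambda=\rho^{2/5}$, with $\rho$ so large that $\lambda\ge8$. Initialize $k=(k_1,k_2)$ at $\kappa=(\lambda,\lambda)$, and $(u,v)$ at $\rho(\cos\vartheta,\sin\vartheta)$ with $\vartheta\in[0,\pi/2]$. Then $d_0\sim\rho$, and $J(K_0)=O(\rho^2)$ by (12).

The flow satisfies
$$\dot u=-v-2Y_{11}u,\qquad \dot v=-u-2Y_{22}v .$$
This is a linear system in $(u,v)$, so $(u,v)$ never vanishes. Moreover,
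$$\frac d{dt}(uv)=-2(Y_{11}+Y_{22})uv-u^2-v^2 .$$
Hence, once $uv\le0$, the product is negative at all later times. It follows that $u(t_1)>0>v(t_1)$ for $\vartheta=0$, and that $v(t_1)>0>u(t_1)$ for $\vartheta=\pi/2$.

By continuity, some $\vartheta$ gives $u(t_1)=v(t_1)$. For this solution $uv>0$ at $t_1$, and therefore $u,v>0$ on $[0,t_1]$. Then $\frac d{dt}(u+v)\le-(u+v)$, so
$$u^2+v^2\le2\rho^2e^{-2t}\qquad\text{on }[0,t_1].\tag{27}$$

It remains to bound $k$. With $\mathcal D=(k-\kappa)\cdot\nabla_k$, we have $\frac d{dt}\|k-\kappa\|^2=-2\mathcal DJ$. Suppose $\max\{k_1,k_2\}\ge\lambda^2$, and compute
$$\mathcal D\frac1{k_2}=\frac{\lambda-k_2}{k_2^2},\qquad \mathcal D\frac1{k_1k_2}=\frac{\lambda/k_1+\lambda/k_2-2}{k_1k_2},\qquad \mathcal D\frac{k_2}{k_1}=\frac{\lambda(k_2-k_1)}{k_1^2}.$$
The first expression is negative only if $k_2>\lambda$. The second is negative only if $k_1,k_2>\lambda/2$. The third is negative only if $k_1>k_2$, in which case $k_1\ge\lambda^2$. Each is therefore at least $-1/\lambda$, and by symmetry so is $\mathcal D(k_1/k_2)$.

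The last term of (12), $g(k)=\|k\|^2/(2k_2)$, is convex for $k_2>0$. Thus
$$\mathcal Dg\ge g(k)-g(\kappa)\ge\|k\|/2-\lambda\ge0.$$
It follows from (12) that
$$\frac d{dt}\|k-\kappa\|^2\le\frac{C(1+u^2+v^2)}{\lambda}\qquad\text{whenever }\max\{k_1,k_2\}\ge\lambda^2 .$$
At all other times, $\|k-\kappa\|^2\le2\lambda^4$. Integrating with (27) gives
$$\|k(t_1)-\kappa\|^2\le2\lambda^4+\frac{C(\rho^2+\log\rho)}{\lambda}=O(\rho^{8/5}).$$
Since $u(t_1)^2+v(t_1)^2\le2$, we conclude that $\|K(t_1)-K^*\|=O(\rho^{4/5})$. ∎
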